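# ON POSTERIOR RECOVERY OF THE PARENT POPULATION IN SELECTION MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* In a selection model, each of $N$ draws from $f(\cdot|\theta)$ is recorded with a probability $w$ that increases with its value. Under a Dirichlet process prior on $w$, the posterior is known to be consistent for the law of the recorded data. This says little about $\theta$ and $N$, because values of $\theta$ far from the truth fit that law arbitrarily well. For continuous one-parameter exponential families, we prove that the posterior nevertheless recovers $\theta$ at every true weight function. In the normal mean model it also recovers $w$ and $N$ at every truth. When the true weight function levels off with index $\rho$, the error in $\theta$ and the relative error in $N$ contract with exponent $\min\{1/(2+\rho),\,2/(3+3\rho)\}$, without tuning. For $\theta$ this is the minimax exponent if $\rho\le1$. If $\rho>1$ it is exact but not minimax: the posterior undercorrects for selection, and equal-tailed credible intervals have coverage tending to zero.

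*Key words and phrases:* Adaptation, Dirichlet process, identification at infinity, population size, posterior contraction, selection model.

## 1. Introduction

A selection model describes data that have passed through a filter. Each of $N$ independent draws from a density $f(x|\theta)$ is recorded with probability $w(x)$, where the weight function $w$ is nondecreasing, and the other draws leave no trace. In meta-analysis, $\theta$ is a treatment effect and $N$ counts the studies carried out, published or not (Iyengar and Greenhouse (1988), Hedges (1992)). In animal, oil and astronomical surveys, $N$ is the size of the population (Sun and Woodroofe (1997)). In each case the model is fitted in order to learn $\theta$ and $N$.

Lee and Berger (2001) proposed a Dirichlet process prior for $w$, and Lee (2001) proved that the posterior is weakly consistent for the distribution of the recorded data. Lee also pointed out that this does not yield consistency for $(\theta,w)$. The obstacle is serious. If $f(x|\theta)\propto e^{\theta x}f(x)$ and $\theta<\theta_0$, then $\theta$ combined with the weight function $\min\{w_0(x)e^{(\theta_0-\theta)(x-c)},1\}$ reproduces the true distribution of the data, in total variation, as $c\to\infty$. Thus $\theta$ is identified only at infinity, in the sense of Chamberlain (1986), and no test separates the truth uniformly from smaller values of $\theta$. Whether the posterior finds $\theta_0$ depends on the fine structure of the prior, which can be misleading (Diaconis and Freedman (1986)).

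We answer this question for continuous one-parameter exponential families. The posterior is consistent for $\theta$ whatever the true weight function. If the right tail is Gaussian or lighter, it is also consistent for $w$ and $N$. We then determine the rate. The posterior for $\theta$ is adaptively minimax, up to factors $n^{o(1)}$, exactly when selection levels off at least as fast as the tail of the population decays.

The reason is that a Dirichlet process pays for every step it takes. A value of $\theta$ that is too small requires a steeper weight function, and a steeper function is approximated less well by a given number of steps. To prove this, we transform the *values* of $w$ in a way that raises $\theta$, shrinks the approximation error at every point, and nearly preserves the prior. The same preference for flat weight functions pushes $\theta$ slightly above $\theta_0$, and this causes the change in the rate.

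We know of no earlier published result on the limiting posterior of $\theta$ or $N$ in this model. Sun and Woodroofe (1997) proved consistency of a likelihood-based estimator. For known $\theta$ the problem is one of monotone density estimation, for which Salomond (2014) obtained cube-root posterior rates and consistency at the boundary. For exponential data it is a tail index problem, whose optimal rates go back to Hall and Welsh (1984). Li, Lin and Dunson (2019) and Tokdar, Jiang and Cunningham (2024) studied posteriors for a tail index by constructing tests under priors with regular tails. Quasi-invariance of the Dirichlet process under smooth transformations of its values is due to von Renesse and Sturm (2009); see also von Renesse, Yor and Zambotti (2008). Our Lemma 5 is a finite-dimensional inequality of that kind. Changes of variable in a nuisance function are also familiar from semiparametric Bernstein–von Mises theory (Castillo (2012)).

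## 2. Notation and Models

### 2.1. The selection model

Let $\mathcal X=(a,\infty)$ with $-\infty\le a<\infty$, and let
$$f(x|\theta)=e^{\theta x-b(\theta)}f(x),\qquad \theta\in\Theta .$$
A weight function is a nondecreasing, right-continuous map $w:\mathcal X\to[0,1]$ with $w(\infty)=1$. A draw is recorded with probability $v=v(\theta,w)=\int w(x)f(x|\theta)dx$. A recorded draw has density $f^w(x|\theta)=w(x)f(x|\theta)/v$ and law $P_{\theta,w}$. True values carry the subscript 0. We write $P_0$ and $p_0$ for the true law and density of a recorded draw, and $F$ for the law with density $f(\cdot|\theta_0)$.

### 2.2. Sampling plans

In the binomial plan, $N_0$ is fixed and the number $n$ of recorded draws is random. In the negative binomial plan, $n$ is fixed and $N_0$ is the number of draws needed. In both plans $N_0$ is unobserved, the recorded values $X_1,\dots,X_n$ are i.i.d. from $P_0$ given $n$, and $N_0v_0/n=1+O_P(n^{-1/2})$. It therefore suffices to argue conditionally on $n$, with $n\to\infty$.

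### 2.3. The prior distribution

We use the prior of Lee (2001). The parameter $\theta$ has density $\pi$. Independently, $w$ is the distribution function of a Dirichlet process $D_\alpha$ with total mass $A=\alpha(\mathcal X)$. In the binomial plan, $N$ has an independent prior proportional to $N^{-\gamma}$, with $\gamma\ge1$. The posterior is proportional to
$$v^{\gamma-1}\prod_{i=1}^nf^w(X_i|\theta)\,\pi(\theta)\,d\theta\,D_\alpha(dw)\times\Big(\frac{Nv}{n}\Big)^{1-\gamma}\binom{N-1}{n-1}v^n(1-v)^{N-n}.\tag{1}$$
The negative binomial plan gives (1) with $\gamma=1$.

We often use the projection property of $D_\alpha$ (Lee (2001), Lemma 1). Its normalized restrictions to disjoint sets are independent Dirichlet processes with the restricted base measures, and they are independent of the masses of those sets.

## 3. Main Results

**Definition 1.** A statement about the parameters holds *typically* if its posterior probability tends to one in probability. A set is *negligible* if the parameters typically lie outside it.

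**General Assumptions**

G1: $f$ is positive and continuous on $\mathcal X$, and $b$ is finite on $\Theta=(-\infty,\bar\theta)$, where $\bar\theta\le\infty$.

G2: $\pi$ is a positive, continuous probability density on $\Theta$.

G3: For some $K\ge1$ and all intervals $I$, $\;K^{-1}F(I)^K\le\alpha(I)\le KF(I)^{1/K}$.

By Hölder's inequality, G3 holds if $d\alpha/dF\in L^p(F)$ and $dF/d\alpha\in L^p(\alpha)$ for some $p>1$. These assumptions place no restriction on $w_0$. It may jump, be singular, vanish on a half-line, or be constant.

**Theorem 1.** *Under G1–G3, for every $w_0$ and $\epsilon>0$, typically*
$$-\epsilon(\log n)^{-1/2}\le\theta-\theta_0\le\epsilon .$$

**Theorem 2.** *Suppose also that $\Theta=\mathbb R$ and $b(\theta)=O(\theta^2)$ as $\theta\to\infty$. Then for every $w_0$, every continuity point $x$ of $w_0$ and every $\epsilon>0$, typically $|w(x)-w_0(x)|\le\epsilon$ and $|N/N_0-1|\le\epsilon$.*

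**Additional Assumptions for Rates**

R1: $f(\cdot|\theta_0)$ is unimodal, and $f(x|\theta_0)/F(x,\infty)^{1-\epsilon}$ is bounded for every $\epsilon>0$.

R2: On $\{w_0>0\}$, $\log w_0$ is the sum of a continuous concave function, with right derivative $h_0$, and a step function with finitely many jumps.

R3: For some $\rho\in[0,\infty)$, $\;P_0\{h_0(X)\le t\}=t^{\rho+o(1)}$ as $t\downarrow0$.

A small $\rho$ means that many observations fall where selection has nearly stopped. Put
$$r=\min\Big\{\frac1{2+\rho},\ \frac2{3+3\rho}\Big\}.\tag{2}$$
The first term attains the minimum exactly when $\rho\le1$.

**Theorem 3.** *Under G1–G3 and R1–R3, for every $\eta>0$, typically*
$$|\theta-\theta_0|+|N/N_0-1|\le n^{-r+\eta}.$$

**Theorem 4.** *If in addition $\rho>1$, then for every $\eta>0$, typically $\theta-\theta_0\ge n^{-r-\eta}$. In particular, an equal-tailed credible interval for $\theta$ of any fixed level below one has coverage tending to zero.*

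The next theorem gives the benchmark. Let $\mathcal C_n$ consist of the pairs $(\theta,w)$ such that $|\theta-\theta_0|\le1/\log n$ and $w_0$ is the product of $w$ and a nondecreasing function. These are nearby models in which selection is no stronger than at the truth.

**Theorem 5.** *Assume G1 and R1–R3, and let $\eta>0$. Some estimator is within $n^{-1/(2+\rho)+\eta}$ of $\theta$ with probability tending to one uniformly over $\mathcal C_n$. No estimator has this property with $n^{-1/(2+\rho)-\eta}$.*

**Normal Example.** Let the population be normal with unknown mean and known variance $\sigma^2$, and let $\alpha$ be a multiple of any normal law. By Theorems 1 and 2, the mean, the weight function and the number of studies are recovered at every truth. No lower bound on the variance of $\alpha$ is needed, in contrast with condition C4 of Lee (2001).

If $w_0$ is a step function with unknown cutoffs, then $\rho=0$ and $r=1/2$. If $w_0(x)=\Phi((x-m)/s)$, then $\rho=s^2/\sigma^2$. The posterior attains the minimax exponent when $s\le\sigma$, and it undercorrects when $s>\sigma$. This happens even if the prior is centered at $w_0$.

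**Exponential Example.** Let the population be exponential with rate $\lambda_0$, let $\alpha$ be a multiple of a gamma law, and let $w_0(x)=1-e^{-\beta x}$. Then $\rho=\lambda_0/\beta$. On the scale $e^x$ this is the estimation of a Pareto index. When $\beta\ge\lambda_0$, the posterior attains the exponent $\beta/(2\beta+\lambda_0)$ of Hall and Welsh (1984) without a choice of threshold.

Our argument uses the likelihood ratio ordering of a one-parameter family and the continuity of the sample space. We make no claim for vector parameters or discrete data.

## 4. Proofs of Results

Reparametrize so that $\theta_0=0$, $b(0)=0$ and $f=f(\cdot|\theta_0)$. The letters $c,C$ denote positive constants, and $L\ge1$ denotes a deterministic factor of size $n^{o(1)}$. All three may change from line to line. Put $k=\lceil(n/\log n)^{1/3}\rceil$. Fix $x^*$ with $w_0(x^*)>0$, taken to the right of all jumps when R2 is assumed.

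Let $z_0=\inf\{x:w_0(x)\ge n^{-2}\}$, and replace $w_0(x)$ by $n^{-2}e^{x-z_0}$ for $x<z_0$. This changes $v_0$ by at most $n^{-2}$, and the law of the sample by $O(1/n)$ in total variation. In proving Theorems 1–4 we assume that this has been done.

We first rewrite the posterior. Under the negative binomial law in (1), $Nv/n$ has mean one and variance at most $1/n$. It is stochastically larger than $\frac12\min(1,\bar Y)$, where $\bar Y$ is the mean of $n$ standard exponential variables. Hence $E|(Nv/n)^{1-\gamma}-1|\to0$ uniformly in $v$. We may therefore delete the factor $(Nv/n)^{1-\gamma}$, at a cost of $o(1)$ in total variation.

Adjoin an independent gamma variable $S$ with shape $n+1-\gamma$ and rate $n$, and put $W=Sv_0e^{-b(\theta)}w/v$. Then
$$w=W/W(\infty),\qquad N/N_0=W(\infty)e^{b(\theta)}\{1+O_P(n^{-1/2})\}.\tag{3}$$
Define
$$G=\log W,\qquad G_\theta(x)=\log w_0(x)-\theta x,\qquad \xi=G-G_\theta=\log\{Sf^w(\cdot|\theta)/p_0\}.$$
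Thus $G_\theta$ is the function that $G$ must approximate when the parameter is $\theta$, and $\xi$ is the error.

Let $\mu$ be the measure $W(\infty)^{A-1}dW(\infty)\,D_\alpha(dw)/\Gamma(A)$, studied by Tsilevich, Vershik and Yor (2001). Under $\mu$, the increments $u_j$ of $W$ over a partition into intervals of $\alpha$-masses $\alpha_j$ have joint density $\prod u_j^{\alpha_j-1}/\Gamma(\alpha_j)$. Changing variables from $S$ to $W(\infty)$ shows that the posterior of $(\theta,W)$ is proportional to
$$\pi(\theta)e^{(1-\gamma)b(\theta)}\,W(\infty)^{1-\gamma-A}\,e^{\ell(\theta,W)}\,d\theta\,\mu(dW),\tag{4}$$
where $\ell(\theta,W)=\ell(\xi)=\sum_i\xi(X_i)-n\int(e^\xi-1)dP_0$.

Next we discretize. Take a compact interval $\Theta_1\subset\Theta$ with 0 in its interior and a number $q\ge2$, both to be fixed after Lemma 4. Let $\mathcal V=\{W:W(\infty)\le n^q\}$. For a large integer $d$, the *grid*
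$$a=x_0<x_1<\dots<x_M<x_{M+1}=\infty$$
consists of the observations and the $F$-quantiles of orders $jn^{-d}$. We work on the following event, whose probability tends to one:

- $x_1$ and $x_M$ are quantiles, and no two observations lie between consecutive quantiles;
- every cell has $F$-mass at least $n^{-d-2}$, and hence $\alpha$-mass at least $n^{-C}$;
- $F(X_{(n)},\infty)\ge n^{-2}$.

On $J=[x_1,x_M)$ we have $|x|+|\log w_0(x)|\le C\log n$. By Hölder's inequality, the integral of $e^{\theta x}dF$ over a cell is at most $Cn^{-cd}$ for $\theta\in\Theta_1$, with $c$ independent of $d$. So if $d$ is large, then on $\Theta_1\times\mathcal V$ the function $\ell$ is determined to within one by $\theta$ and the grid values of $W$. Restricting its integral to $J$ also changes it by at most one. In estimates where constant factors do not matter we make this restriction, and write
$$\ell(\xi)=\nu(\xi)-H(\xi),\qquad \nu=n(\mathbb P_n-P_0),\qquad H(\xi)=n\int_J\phi(\xi)\,dP_0,\tag{5}$$
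where $\phi(u)=e^u-1-u$ and $\mathbb P_n$ is the empirical law. Let $m(\theta)=\int_{\mathcal V}e^{\ell(\theta,W)}d\mu$, and let $m(\theta,B)$ be the same integral restricted to $(\theta,W)\in B$.

Finally, put $T_\theta(y)=(n/v_0)\int_y^\infty e^{\theta x}dF$, and let $\bar x(y)$ be the mean of $F$ conditioned on $[y,\infty)$. Jensen's inequality gives, for $y\le X_{(n)}$ and any positive $s\in\Theta$,
$$T_\theta(y)\ge nP_0[y,\infty)\,e^{\theta\bar x(y)},\qquad -C\le\bar x(y)\le\{b(s)+2\log n\}/s.\tag{6}$$

Lemmas 1, 7 and 10 concern only the empirical process. They are proved in the appendix.

**Lemma 1.** *With probability tending to one, for all intervals $I$ and all $y$,*
$$|\nu(I)|\le C\{nP_0(I)\log n\}^{1/2}+C\log n,\tag{7}$$
$$\nu[y,\infty)\le(\log n)^{1/4}\{nP_0[y,\infty)\}^{1/2}.\tag{8}$$

We assume (7) and (8) from now on.

**Lemma 2.** *Fix $y_0<\dots<y_l\le\infty$ with $\alpha(a,y_0]\ge n^{-C}$, and fix $\varepsilon\in[n^{-C},n^{-1}]$. The $D_\alpha$-probability that at least $j$ of the increments $s_i=\log\{w(y_i)/w(y_{i-1})\}$ exceed $\varepsilon$ is at most $\lambda^j/j!$, where $\lambda\le C\log n$. If $\alpha(y_0,\infty)\le A/2$, then $\lambda\le C\alpha(y_0,\infty)\log n$.*

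**Proof.** The $s_i$ are independent by the projection property, so we may take $\lambda=\sum_i D_\alpha(s_i>\varepsilon)$. Each term is at most $2E(1-e^{-s_i/\varepsilon})\le-2\log Ee^{-s_i/\varepsilon}$. With $A'=\alpha(a,y_0]$, this gives
$$\lambda\le-2\log E\,w(y_0)^{1/\varepsilon}=2\log\frac{\Gamma(A')\Gamma(A+1/\varepsilon)}{\Gamma(A)\Gamma(A'+1/\varepsilon)},$$
and both bounds follow. ∎

**Lemma 3.** (*Pasting Lemma*) *Let $z\in[x_1,x_M]$ and $u>0$. Let $U$ be a nondecreasing, right-continuous function on $[z,\infty)$ that takes $j\le n$ values, all in $[u,n^{q-1}]$. Define $W^\sharp=W\wedge u$ on $(a,z)$ and $W^\sharp=U$ on $[z,\infty)$. Then for $\theta\in\Theta_1$,*
$$\int_{\mathcal V}e^{\ell(\theta,W^\sharp)}\mu(dW)\le n^{Cj}m(\theta).$$

**Proof.** Let $i$ be the first index with $W(x_i)\ge u$ or $x_i\ge z$. Fix $i$ and $W(x_1),\dots,W(x_{i-1})$. These determine the grid values of $W^\sharp$, and at most $j+1$ of its remaining increments are nonzero. The continuations of $W$ that stay in $\mathcal V$ have measure at most $n^C$.

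Now consider the continuations $W'$ that exceed each of those nonzero increments by an amount in $[0,n^{-3}]$, and whose other increments sum to at most $n^{-3}$. They have measure at least $n^{-Cj}$, because every cell has $\alpha$-mass at least $n^{-C}$. They lie in $\mathcal V$ and satisfy $W^\sharp\le W'\le W^\sharp+(j+2)n^{-3}$ on the grid. Hence $\ell(\theta,W')\ge\ell(\theta,W^\sharp)-C$. Integrate over the initial values and sum over the at most $n^C$ values of $i$. ∎

**Lemma 4.** *There is a constant $C$ such that, for every $\epsilon>0$ and every fixed large $d$, the following hold typically.*

(a) $|P_{\theta,w}(I)-P_0(I)|\le C/k$ *for all intervals $I$.*

(b) $-C\le\theta\le\epsilon$.

(c) $1/C\le W(\infty)\le n^C$ *and* $W(X_{(1)})\ge n^{-2}$.

(d) *At most $Ck$ of the increments $G(x_j)-G(x_{j-1})$ exceed $n^{-3d}$.*

**Proof.** Make any provisional choice of $\Theta_1$ and $q$. Let $U$ be the right-continuous version of $(\lceil k\sqrt{w_0}\rceil/k)^2$, and let $\xi=\log(U/w_0)\ge0$. Since $\xi^2/2\le\phi(\xi)\le2(e^{\xi/2}-1)^2$, both $H(\xi)$ and the variance of $\nu(\xi)$ are $O(n/k^2)=O(k\log n)$. With probability tending to one, Lemma 3 with $z=x_1$ then gives $m(\theta)\ge e^{-Ck\log n}$ for all $|\theta|\le n^{-2}$. Integrating out $S$, we get
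$$\int v^{\gamma-1}\prod_i\frac{f^w(X_i|\theta)}{p_0(X_i)}\,\pi(\theta)\,d\theta\,D_\alpha(dw)\ge e^{-C_0k\log n}.$$
We now use the standard argument of Barron (1988) and Ghosal, Ghosh and van der Vaart (2000). By Fubini's theorem and $v^{\gamma-1}\le1$, a deterministic set is negligible if its prior mass is at most $e^{-2C_0k\log n}$. It is also negligible if some test of vanishing size has type II error at most $e^{-2C_0k\log n}$ on it.

Lemma 2, applied to the quantiles, gives (d), since adding the observations to the grid at most doubles the count. Next consider the test that rejects when $\sup|\mathbb P_n-P_0|>C/(2k)$, with $C$ large. The Dvoretzky–Kiefer–Wolfowitz and Hoeffding inequalities give (a). They give the same conclusion for any deterministic family of $e^{O(k)}$ sets.

For the upper bound in (b), choose $x$ with $\log w_0(x)\ge-\epsilon/2$. If $\theta>\epsilon$, all values of $\log(f^w/p_0)$ on $[x+2,x+3]$ exceed all its values on $[x,x+1]$ by at least $\epsilon/2$. This contradicts (a).

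For the lower bound, divide $[x^*,x^*+1]$ into $2Bk$ equal intervals, where $B$ is a large integer. By Lemma 2, typically $\log w$ rises by at most $1/n$ on at least half of them. Suppose $\theta\le-1$. On each such interval, either $\log(f^w/p_0)\ge c|\theta|/k$ on the first third, or $\log(f^w/p_0)\le-c|\theta|/k$ on the last third. On the union of the thirds of the more frequent kind, $P_{\theta,w}$ and $P_0$ differ by at least $c\min(|\theta|/k,1)$. There are at most $2^{6Bk}$ such unions, so typically $|\theta|\le C$.

The lower bound on $W(\infty)$ follows from (b) and $v\le1$. Also $W(X_{(n)})T_\theta(X_{(n)})\le nS$, so $W(X_{(n)})\le n^C$ by (6). Condition on $\theta$, on $W$ up to $X_{(n)}$, and on the normalized increments beyond that point. Then $W(\infty)/W(X_{(n)})$ has the prior law of $1/w(X_{(n)})$, tilted by a decreasing function. It is therefore typically at most 2.

Finally, multiply $W$ by $n$ on $(a,X_{(1)}]$ and keep its later increments. This map does not decrease $\mu$-measure. If $W(X_{(1)})<n^{-2}$ and the preceding bounds hold, it multiplies the density in (4) by at least $cn$. So that event has posterior probability $O(1/n)$. ∎

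Now fix $\Theta_1$ and $q$ so that typically $\theta\in\Theta_1$ and $W(\infty)\le n^{q-1}$. Formula (4) and Lemma 4(c) give the following principle. In applying it, we may first intersect $B$ with any typical event.

**Comparison principle.** *Let $\theta\mapsto\theta'$ be affine with slope at least $n^{-2}$, and let $g_n/\log n\to\infty$. If $\theta'\in\Theta_1$ and $m(\theta,B)\le e^{-g_n}m(\theta')$ for every $\theta$ occurring in $B$, then $B$ is negligible.*

We come to the main construction. Given $\theta$, $\theta'$ and $z_*\in[x_1,x_M]$, put $\kappa=\theta'-\theta\neq0$, and suppose that
$$G_\theta(y)-G_\theta(x)\ge2|\kappa|(y-x)\qquad\text{for }x_1\le x<y\le z_* .$$
Define
$$\zeta(g)=x_1+\mathrm{Leb}\{z\in[x_1,z_*]:G_\theta(z)\le g\},\qquad\psi(g)=g-\kappa\zeta(g),\qquad\Psi W=e^{\psi(G)}.$$
The function $\zeta$ inverts $G_\theta$, so $\psi\circ G_\theta=G_{\theta'}$ on $[x_1,z_*]$. Also $1/2\le\psi'\le3/2$. The error of $(\theta',\Psi W)$ is
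$$\xi'(x)=\xi(x)+\kappa\{x-\zeta(G(x))\}.\tag{9}$$
In every application, either $|\kappa|\le n^{-c}$, or $\kappa>0$ and $z_*=x_M$. In both cases $\psi(g)\le g+C$ at $g=(q-1)\log n$, so typically $\Psi W\in\mathcal V$.

**Lemma 5.** *Let $\psi$ be absolutely continuous with $1/2\le\psi'\le2$, and suppose $\psi(g)-g$ is monotone and bounded in absolute value by $C\log n$. Let $B$ be a set on which the oscillations of $\log\psi'$ over the intervals $(G(x_{j-1}),G(x_j)]$, $j\ge2$, sum to at most $\omega$. Then for every nonnegative function $\chi$ of the grid values,*
$$\int_B\chi(\Psi W)\,d\mu\le n^Ce^\omega\int\chi(W)\,d\mu .$$

**Proof.** Put $g_j=G(x_j)$ and $s_j=g_j-g_{j-1}$, with $s_1=\infty$. Under $\mu$, the vector $(g_j)$ has density proportional to $\prod_je^{\alpha_jg_j}(1-e^{-s_j})^{\alpha_j-1}$. Let $s_j'$ be the increments of $\psi(g_j)$, and put $\beta_j=(1-e^{-s_j'})/(1-e^{-s_j})\in[1/2,2]$. The logarithm of the density ratio, including the Jacobian, is
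$$\sum_j\alpha_j\{\psi(g_j)-g_j+\log\beta_j\}+\sum_j\{\log\psi'(g_j)-\log\beta_j\}.$$
The first sum is $O(\log n)$. For $j\ge2$ we have $|\log\beta_j-\log(s_j'/s_j)|\le|s_j'-s_j|$, and these bounds sum to $O(\log n)$. Since $s_j'/s_j$ is an average of $\psi'$ over $(g_{j-1},g_j]$, the second sum is at least $-\omega-C\log n$. ∎

Let $\ell_*$ be the contribution of $[x_1,z_*)$ to $\ell$. For $z\in[x_1,z_*)$, let
$$y(z)=z_*\wedge\inf\{x\ge x_1:G(x)\ge G_\theta(z)\}.$$
This is the point at which $G$ reaches the level that it ought to reach at $z$. Reading $[z,y)$ as $[y,z)$ when $y<z$, define
$$D_\theta(z,y)=n\int_{[z,y)}\big|1-e^{G_\theta(z)-G_\theta(x)}\big|\,dP_0(x),\qquad Z_\theta(z)=\sup_{x_1\le y\le z_*}\big\{|\nu[z,y)|-\tfrac12D_\theta(z,y)\big\}.$$
We have $0\le Z_\theta\le n$. Moreover, $Z_\theta$ increases with $\theta$ for as long as $G_\theta$ is nondecreasing on $[x_1,z_*]$.

**Lemma 6.** *If $\kappa>0$, then*
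$$\ell_*(\theta',\Psi W)-\ell_*(\theta,W)\ge\kappa\int_{x_1}^{z_*}\big\{\tfrac12D_{\theta'}(z,y(z))-Z_{\theta'}(z)\big\}dz .$$

**Proof.** By (9) and the concavity of $\ell$ in $\xi$, the left side is at least
$$\kappa n\int_{[x_1,z_*)}\{x-\zeta(G(x))\}\,(d\mathbb P_n-e^{\xi'}dP_0).$$
Substitute $x-\zeta(G(x))=\int_{x_1}^{z_*}(1\{x\ge z\}-1\{x\ge y(z)\})dz$ and change the order of integration. If $z\le x<y(z)$, then $G(x)<G_\theta(z)$, and so $\xi'(x)\le G_{\theta'}(z)-G_{\theta'}(x)$. If $y(z)\le x<z$, the reverse inequality holds for $\xi'$. In either case the inner integral, multiplied by $n$, is at least $D_{\theta'}(z,y(z))-|\nu[z,y(z))|$. ∎

**Lemma 7.** *Suppose $G_\theta$ is nondecreasing on $[x_1,z_*]$, and that on this interval $|G_\theta(x)-G_\theta(z)|\ge\Delta$ whenever $|x-z|\ge\tau$, where $0<\Delta\le1$. Then*
$$\{EZ_\theta(z)^4\}^{1/4}\le C\{nP_0[z-\tau,z+\tau]\}^{1/2}+C/\Delta .$$

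The next lemma shows that the posterior takes too few steps to follow $G_\theta$ closely. This is what makes the first term in Lemma 6 dominate. Call an interval $I=[s,s+18R]\subset[x_1,z_*)$ *missed* if $\mathrm{Leb}\{z\in I:|y(z)-z|>R\}\ge R$.

**Lemma 8.** *For each $\eta>0$ there is $c_0>0$ with the following property. Suppose that $\alpha(I)\le n^{-\eta}$, and that $G_\theta$ rises by at least $n^{-2}$ over each subinterval of $I$ of length $R$. Suppose also that its total rise $\Delta$ over $I$ satisfies $\Delta\le c_0$ and $nP_0(I)\Delta^2\le c_0\log n$. Then for large $n$, given $\theta$, the posterior probability that $I$ is not missed is at most $n^{-\eta/2}$.*

**Proof.** If $I$ is not missed, each subinterval of length $R$ contains a point $z$ with $|y(z)-z|\le R$. Hence
$$G_\theta(x-2R)\le G(x)\le G_\theta(x+3R)$$
at each of the points $y_1=s+3R$, $y_2=s+9R$ and $y_3=s+15R$. It follows that $G(y_1)$ and $G(y_3)$ lie in $[G_\theta(s),G_\theta(s)+\Delta]$, and that
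$$\beta=\frac{W(y_2)-W(y_1)}{W(y_3)-W(y_1)}\in[n^{-2},1-n^{-2}].$$

Condition on $\theta$ and on $W$ outside $(y_1,y_3)$, with end values as above. For every path inside, $\xi$ is a difference of two monotone functions with values in $[0,\Delta]$. By (5) and (7), the contribution of $(y_1,y_3)$ to $\ell$ is at most $C\sqrt{c_0}\log n$ in absolute value. Under the conditional prior, $\beta$ has a beta law whose parameters sum to at most $n^{-\eta}$, so its density is at most $Cn^{-\eta}/\{\beta(1-\beta)\}$. The posterior probability is thus at most $Cn^{-\eta+C\sqrt{c_0}}\log n$. ∎

Consistency for $N$ also requires that $W$ does not rise among the largest observations.

**Lemma 9.** *Let $t\to0$ with $t\ge n^{-1/2+\eta}$ for some $\eta>0$. Define $y_n$ by*
$$nP_0[y_n,\infty)=\sigma_n=\frac{\log n}{t^2\log(1/t)} .$$
*Suppose that typically $W(y_n)\ge1-t$, and $T_\theta(y)\ge(1-t)nP_0[y,\infty)$ for all $y\le X_{(n)}$. Then typically $|W(\infty)-1|\le3t\log^2(1/t)$.*

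**Proof.** Since $\sigma_n\to\infty$, we may assume $y_n\le X_{(n)}$. Let $y_u=\inf\{x:W(x)\ge u\}$. For the log likelihood over all of $\mathcal X$, and for $u_0\le W(\infty)$,
$$\ell(\theta,W)-\ell(\theta,W\wedge u_0)=\int_{u_0}^{W(\infty)}\big\{n\mathbb P_n[y_u,\infty)-uT_\theta(y_u)\big\}\frac{du}u .\tag{10}$$
Take $u_0=1+4t$ and write $\sigma=nP_0[y_u,\infty)$. The expression in braces is negative if $y_u>X_{(n)}$. Otherwise, by (8), it is at most
$$(\log n)^{1/4}\sqrt\sigma-\frac{(u-1)\sigma}2\le\frac{\sqrt{\log n}}{u-1}-\frac{(u-1)\sigma}4 .$$
Let $\tau=t\log^2(1/t)$. If $W(y_n)\ge1+2\tau$, then $\sigma\ge\sigma_n$ for $u\le1+2\tau$, and (10) is at most
$$\sqrt{\log n}\,\log(1/t)-\tfrac18\log n\,\log^3(1/t).$$
Lemma 3, with $z=x_M$ and $U=u_0$, and the comparison principle show that typically $W(y_n)\le1+2\tau$.

Now condition on $\theta$ and on $W$ up to $y_n$. The posterior law of $G-G(y_n)$ beyond $y_n$ is its $D_\alpha$-law tilted by two factors. One is $\{W(\infty)/W(y_n)\}^{1-\gamma}\le1$. The other is the exponential of (10) with $u_0=W(y_n)$.

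Call a grid increment of $G$ beyond $y_n$ large if it exceeds $n^{-3d}$. By G3, $\alpha(y_n,\infty)\le n^{-c}$. So by Lemma 2, the prior probability of $j$ or more large increments is at most $n^{-cj}$. If there are none, the tilt is bounded below by a constant.

In general, the small increments contribute at most one to (10). Consider a large increment in the cell ending at $x_l$, and put $\sigma=nP_0[x_l,\infty)\le\sigma_n$. It makes no positive contribution if $x_l>X_{(n)}$. Otherwise, by (8), it contributes at most
$$\int_{1-t}^\infty\big\{n\mathbb P_n[x_l,\infty)-u(1-t)\sigma\big\}_+\frac{du}u\le C\big(\sqrt{\log n}+t^2\sigma_n\big)=o(\log n).$$
The posterior probability of any large increment is therefore at most $C\sum_{j\ge1}n^{-cj/2}\to0$. So typically $W(\infty)\le(1+n^{-1})W(y_n)$. ∎

**Proof of Theorem 1.** The upper bound is Lemma 4(b). Put $\delta_n=\epsilon(\log n)^{-1/2}$, and consider $\theta=-\delta\in\Theta_1$ with $\delta\ge\delta_n$. Take $\theta'=\theta/2$ and $z_*=x_M$. We bound the two terms in Lemma 6, and then the cost in prior mass.

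*Step 1.* Let $\tau_0=(n\delta_n^2)^{-1/3}$. Apply Lemma 7 at $-\delta_n/2$, with $\tau=\tau_0(1+z^2)\le1$ and $\Delta=\delta_n\tau/2$. By the Cauchy–Schwarz inequality,
$$\int_J\{nP_0[z-\tau,z+\tau]\}^{1/2}dz\le C\Big\{n\tau_0\int(1+x^2)^2dP_0\Big\}^{1/2}.$$
Also $\int_Jdz/\Delta\le C/(\delta_n\tau_0)$. Hence, uniformly in $\delta$,
$$\int_JZ_{\theta'}\,dz\le\int_JZ_{-\delta_n/2}\,dz=O_P\{(n/\delta_n)^{1/3}\}=O_P(k/\delta_n).$$

*Step 2.* The function $\log w_0$ is differentiable almost everywhere. By Egorov's theorem, there are $h\ge0$ and a set $T\subset[x^*+1,x^*+2]$ of positive measure on which the derivative lies in $[h,2h]$ and the difference quotients converge uniformly. Let $\epsilon_n\to0$ bound their error at distances up to $n^{-1/4}$. Put
$$s=h+\epsilon_n+\delta,\qquad R=c_1\{\log n/(ns^2)\}^{1/3}.$$
There are at least $c/R$ nonoverlapping intervals of length $18R$ that meet $T$. On each of them $G_\theta$ rises by at most $CsR$, so Lemma 8 applies if $c_1$ is small. By Markov's inequality, typically at least half of them are missed.

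If $z$ lies in one of these intervals and $R/2\le|x-z|\le R$, then $|G_{\theta'}(x)-G_{\theta'}(z)|\ge c(h+\delta)R$. So $|y(z)-z|>R$ implies $D_{\theta'}(z,y(z))\ge cn(h+\delta)R^2$. Typically, therefore,
$$\int_JD_{\theta'}(z,y(z))\,dz\ge ck\log n\,\frac{h+\delta}{s^{4/3}} .$$
The last fraction is bounded below if $h>0$, and it is at least $c\min(\delta_n\epsilon_n^{-4/3},1)$ if $h=0$. In either case the integral divided by $k/\delta_n$ tends to infinity, uniformly in $\delta$. By Lemma 6 and Step 1, there is a sequence $\omega_n\to\infty$ such that typically
$$\ell(\theta/2,\Psi W)-\ell(\theta,W)\ge\omega_nk .$$

*Step 3.* Replace $\zeta$ by its moving average over a window of length $n^{-d}$. This changes $\ell(\theta/2,\Psi W)$ by at most one, and it makes $\log\psi'$ Lipschitz with constant $Cn^d$. By Lemma 4(d), Lemma 5 applies with $\omega\le Ck+CMn^{-2d}\le Ck$. On the typical event $B$ we obtain
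$$m(\theta,B)\le e^{(C-\omega_n)k}\,m(\theta/2).$$
The comparison principle completes the proof. ∎

**Proof of Theorem 2.** By Lemma 4(a), Theorem 1 and $S\to1$, the integral $\int_I(W-w_0)dF$ is typically small for each compact interval $I$. By monotonicity, $W(x)$ is typically close to $w_0(x)$ at each continuity point. In particular, for any $\epsilon>0$ and any sequence $y_n\to\infty$, typically $W(y_n)\ge1-\epsilon$.

Theorem 1 and (6), with $s=\sqrt{\log n}$, give the second hypothesis of Lemma 9 for every fixed $t>0$. Both hypotheses therefore hold for some $t\to0$ with $t\ge1/\log n$. So $W(\infty)$ is typically close to one, and (3) gives the result. ∎

From here on we assume R1–R3. For the modified truth, $h_0=1$ to the left of $z_0$, and there is at most one extra jump. Put $z_1=x_1$, and for $t<1$ put $z_t=x_M\wedge\inf\{x\in J:h_0(x)\le t\}$. For $n^{-1}\le t\le1$, the interval $[z_t,x_M)$ has $P_0$-mass at most $Lt^\rho$. Apart from its jumps, $\log w_0$ has variation at most $Lt$ there. In addition, $\psi'$ is now piecewise monotone with a bounded number of pieces, so Lemma 5 holds with $\omega\le C$.

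Suppose also that $t^\rho\ge c/n$. Divide $[z_t\vee x^*,x_M)$ into consecutive intervals $I_1,I_2,I_3$ of equal $P_0$-mass. By R1 and R3,
$$P_0(I_j)\ge t^\rho/L,\qquad p_0\le LP_0(I_j)\ \text{ on }I_j,\qquad|I_j|\ge1/L .\tag{11}$$
If $\theta\ge2t$, then $\xi$ increases at rate at least $t$ on these intervals. Hence
$$\xi\le-t/L\ \text{ on }I_1\qquad\text{or}\qquad\xi\ge t/L\ \text{ on }I_3 .\tag{12}$$
The same holds for $\xi$ plus any constant.

**Lemma 10.** *On an interval $I\subset J$, let $g$ be the sum of a monotone function and a function of total variation at most $V\le L$, and suppose $|g|\le L$. Then*
$$|\nu(g1_I)|\le\tfrac12H(g1_I)+L\big[1+\{nP_0(I)V^2\}^{1/3}\big].$$

**Lemma 11.** *Let $n^{-1/2}\le\delta\le C$, and consider either of the following cases:*

(i) $z_*=x_M$, $\;-2\delta\le\theta\le-\delta$ *and* $\theta'=\theta/2$;

(ii) $\delta<1/8$, $\;z_*=z_{8\delta}$, $\;|\theta|\le\delta$ *and* $\theta'=\theta+\delta$.

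*Suppose that, for some fixed $\eta>0$,*
$$\Omega=\delta\int_{x_1}^{z_*}\Big(\frac{np_0}{h_0+\delta}\Big)^{1/3}dx\ge n^\eta .$$
*Then typically the right side of Lemma 6 is at least $\Omega$ whenever $\theta$ is in the stated range. This holds simultaneously for any $O(\log n)$ values of $\delta$.*

**Proof.** Put $h=h_0+\delta$. In both cases $\kappa\ge\delta/2$, and the slopes of $G_\theta$ and $G_{\theta'}$ on $[x_1,z_*)$ lie between $h/2$ and $2h$. Cut $[x_1,z_*)$ into $O(\log n)$ blocks $B$, in each of which $w_0$ has no jump and $f\vee n^{-2}$, $w_0$ and $h\wedge n^2$ vary by at most a factor of 2. Define
$$p_B=\sup_Bp_0,\qquad h_B=\inf_Bh,\qquad\tau_B=(np_Bh_B^2)^{-1/3},\qquad\Omega_B=\delta|B|(np_B/h_B)^{1/3}.$$
Note that $|B|\le L$ and $h_B|B|\le L$. A block that meets $\{f\le n^{-2}\}$ or $\{h\ge n^2\}$ has $\Omega_B\le L$. On every other block, $p_0\asymp p_B$ and $h\asymp h_B$. Thus $\sum\Omega_B\asymp\Omega$.

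Let $Z$ denote $Z_{\theta'}$ at the largest permitted $\theta'$. For $z\in B$ at distance $u$ from the nearer end, apply Lemma 7 with $\tau=u\wedge\tau_B$ and $\Delta=1\wedge(h_B\tau/2)$. This gives
$$\{EZ(z)^4\}^{1/4}\le C\big[(np_B/h_B)^{1/3}+1+\min\{n,1/(h_Bu)\}\big].$$
By Minkowski's inequality, $\int Z\,dz$ has $L^4$-norm at most $C(\Omega+L)/\delta$. Hence
$$\int Z\,dz\le(\log n)^{1/2}\,\Omega/\delta\tag{13}$$
except with probability $O(\log^{-2}n)$. This permits the union bound over $\delta$.

The blocks with $\Omega_B\ge n^{\eta/2}$ carry a fixed fraction of $\Omega$. Since $\delta\le h_B$, such a block has $|B|/\tau_B\ge n^{\eta/2}$. Put $R=c_1\tau_B(\log n)^{1/3}$, so that $R$ and $h_BR$ are at most $Ln^{-\eta/2}$. Place in $B$ at least $c|B|/R$ disjoint intervals of length $18R$, each at distance at least $R$ from the ends. Since $f$ is bounded, G3 shows that Lemma 8 applies to them when $c_1$ is small.

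A missed interval contributes at least $cnp_Bh_BR^3$ to $\int D_{\theta'}(z,y(z))dz$. Summed over all the intervals in all these blocks, these amounts total at least $c(\log n)^{2/3}\Omega/\delta$. By Markov's inequality, the missed intervals typically account for half of this total. This dominates (13), and the result follows. ∎

Suppose now that $|\theta|\le n^{-c}$ and $\max(2|\theta|,n^{-1})\le t\le1$. Let
$$\xi^t=\{G\wedge G_\theta(z_t)-G_\theta\}1_{[x_1,z_t)},\qquad\ell^t(\theta,W)=\ell(\xi^t),$$
$$H_t=H(\xi)-H(\xi^t),\qquad k_t=1+(nt^{2+\rho})^{1/3}.$$
Thus $\ell^t$ is the log likelihood after $G$ has been truncated and then made to fit perfectly beyond $z_t$.

When $W(X_{(1)})\ge n^{-2}$, replacing $W$ by $W\vee n^{-2}$ changes $\ell(\theta,W)$ and $\ell^t(\theta,W)$ by $O(1)$. It also changes $\ell^t(\theta',\Psi W)$ by $O(1)$ if $|\kappa|\le n^{-c}$. In comparing these quantities, and in defining $H_t$, we make this replacement. By Lemma 4(c), we may then assume $|\xi|\le L$.

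**Lemma 12.** *In this setting,*
$$\ell(\theta,W)\le\ell^t(\theta,W)-\tfrac12H_t+Lk_t,\tag{14}$$
$$\int_{\mathcal V}e^{\ell^t(\theta,W)}d\mu\le\exp\{L(k_t+n|\theta|^{2+\rho})\}\,m(\theta).\tag{15}$$
*Consequently, typically $H_t\le L(k_t+n|\theta|^{2+\rho})$ for all $t$ in the stated range that are powers of $1/2$.*

**Proof.** The function $\xi^t$ lies between 0 and $\xi$, so convexity gives $H(\xi-\xi^t)\le H_t$. The difference $\xi-\xi^t$ is monotone before $z_t$ and equals $G-G_\theta$ after it. Apply Lemma 10 before $z_t$, and between the jumps of $w_0$ after $z_t$. This gives $\nu(\xi-\xi^t)\le H_t/2+Lk_t$, which is (14).

For (15), let $\bar G$ be the running maximum of $G_\theta$ on $[z_t,x_M]$. Then $0\le\bar G-G_\theta\le L|\theta|$, and the difference vanishes to the left of $z_{|\theta|}$. Obtain $\log U$ by rounding $\bar G$ down to the lattice $G_\theta(z_t)+(t/k_t)\mathbb Z$, and keep it constant beyond $x_M$. Then $U$ takes at most $Lk_t$ values. Its error $g=(\log U-G_\theta)1_{[z_t,x_M)}$ satisfies $H(g)\le L(k_t+n|\theta|^{2+\rho})$. By Lemma 10, $-\ell(g)$ obeys the same bound. Lemma 3, with $z=z_t$ and $u=e^{G_\theta(z_t)}$, now gives (15).

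The last assertion follows from (14), (15) and the comparison principle with $\theta'=\theta$. ∎

**Proof of Theorem 3.** We may take $\eta$ small. We treat in turn the lower bound for $\theta$, the upper bound for $\theta$, and $N$.

*Step 1.* In case (i) of Lemma 11, integration over $[x^*,x^*+1]$ gives $\Omega\ge c\delta n^{1/3}$. If $\delta\ge t=n^{-1/(2+\rho)}$, integration over the interval $I_1$ of (11) gives $\Omega\ge(n\delta^2t^\rho)^{1/3}/L$. Hence $\Omega\ge n^{\eta/2}$ whenever $\delta\ge n^\eta\min(n^{-1/3},n^{-1/(2+\rho)})$.

Cover this range by $O(\log n)$ values of $\delta$. Lemmas 5, 6 and 11 give $m(\theta,B)\le n^C\exp(-n^{\eta/2})\,m(\theta/2)$ on a typical event $B$. So typically
$$\theta\ge-n^\eta\min(n^{-1/3},n^{-1/(2+\rho)})\ge-n^{-r+\eta}.\tag{16}$$

*Step 2.* Apply (12) to $\log(f^w/p_0)$ with $2t=n^{-c_2}$, where $c_2=1/(4+4\rho)$. If $\theta\ge n^{-c_2}$, then $P_{\theta,w}$ and $P_0$ differ by at least $n^{-1/4}/L$ on some interval. By Lemma 4(a), typically $\theta\le n^{-c_2}$.

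Let $n^{-r+\eta}\le\theta\le n^{-c_2}$, and put $Q=n\theta^{2+\rho}$. By (2), $Q\ge n^{2\eta}$ and $Q\ge n^\eta\theta n^{1/3}$. Therefore
$$(\theta/t)k_t\le1+\theta n^{1/3}+Q^{1/3}\le3n^{-\eta}Q\qquad\text{for }\theta\le t\le1 .\tag{17}$$
Let $\eta'=\min(\eta,c_2)/2$, and let $s$ be the power of $1/2$ in $[n^{\eta'}\theta,2n^{\eta'}\theta)$. By (17), $k_s\le6n^{-\eta'}Q$. By (11) and (12) with $t=\theta/2$, we have $H_s\ge Q/L$. So (14) gives
$$\ell(\theta,W)\le\ell^s(\theta,W)-Q/L .\tag{18}$$

Take $\theta'=\theta/n^2$ and $z_*=z_s$. We claim that typically
$$\ell^s(\theta,W)-\ell^s(\theta',\Psi W)\le Ln^{-\eta'}Q .\tag{19}$$
By (9), $\ell^s(\theta',\Psi W)=\ell(\xi^s+g)$, where $g(x)=|\kappa|\{\zeta(G(x))-x\}$ on $[x_1,z_s)$ and $g=0$ elsewhere. The function $g$ has the sign of $\xi^s$, and $|g|\le\min(1,|\xi^s|)$. Hence
$$\phi(\xi^s+g)-\phi(\xi^s)\le C|g|\,|e^\xi-1| .\tag{20}$$

For each power $t$ of $1/2$ with $s<t\le1$, let $\Pi_t$ be the projection onto $[z_t,z_{t/2}]$. Put $g_t(x)=(t/4)\{\Pi_t\zeta(G(x))-\Pi_tx\}$ on $[x_1,z_s)$, and $g_t=0$ elsewhere. Then $g=\sum_t(4|\kappa|/t)g_t$.

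The slope of $G_\theta$ on $[z_t,z_{t/2})$ is at least $t/4$, so $g_t$ lies between 0 and $\xi-\xi^t$. Since $|\xi|\le L$, we have $|\xi||e^\xi-1|\le L\phi(\xi)$. Convexity of $\phi$ then gives
$$|g_t|\,|e^\xi-1|\le L\frac{|\xi-\xi^t|}{|\xi|}\phi(\xi)\le L\{\phi(\xi)-\phi(\xi^t)\}.\tag{21}$$
Also, $g_t$ is monotone before $z_t$. On $[z_t,z_s)$ it is monotone up to a term of variation at most $Lt$. So $|\nu(g_t)|\le H_t+Lk_t$ by Lemma 10.

By (20), (21) and Lemma 12, the left side of (19) is at most
$$L\sum_t(\theta/t)(H_t+k_t)\le L\sum_t(\theta/t)(k_t+Q).$$
Now (17) and $\theta/t\le n^{-\eta'}$ give (19).

Combine (18), (19), Lemma 5, and (15) at $\theta'$. On a typical event $B$,
$$m(\theta,B)\le\exp\{-Q/L+Ln^{-\eta'}Q\}\,m(\theta')\le\exp(-n^\eta)\,m(\theta').$$
So typically $\theta\le n^{-r+\eta}$.

*Step 3.* Let $s$ now be the power of $1/2$ in $[2n^{-r+\eta},4n^{-r+\eta})$. Put $t=n^\eta s$, and take $y_n$ from Lemma 9. Typically $|\theta|\le s/2$, so (6) gives the second hypothesis of that lemma.

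By Lemma 12, typically $H_s\le Lns^{2+\rho}$. Since $\sigma_n/n\le n^{-\eta}s^\rho$, (11) shows that $[z_s\vee x^*,y_n]$ has $P_0$-mass at least $s^\rho/L$. It therefore contains a point $x$ with $\xi(x)\ge-Ls$.

By R3 and the exponential tail of $F$, for small $u$ we have $h_0\le u$ beyond $C\log(1/u)$. Summing over $u=s,s/2,\dots$ gives $-\log w_0(x)=\int_x^\infty h_0\le Ls$. Thus $W(y_n)\ge W(x)\ge1-t$. Lemma 9 and (3) now give $|N/N_0-1|\le n^{-r+3\eta}$. Since $\eta$ is arbitrary, the theorem follows. ∎

**Proof of Theorem 4.** Here $r=2/(3+3\rho)<1/3$, and we may assume $r+\eta<1/3$. Put $\delta=n^{-r-\eta}$. By the first inequality in (16), with a smaller $\eta$, typically $\theta\ge-\delta$.

For $|\theta|\le\delta$, use case (ii) of Lemma 11 and put $t=8\delta$. Since $z_t\to\infty$, we have $\Omega\ge c\delta n^{1/3}$, which is a positive power of $n$. Truncating $G$ at $G_\theta(z_t)$ does not change $y(z)$. So (14) and Lemmas 6 and 11 give, typically,
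$$\ell(\theta,W)\le\ell^t(\theta+\delta,\Psi W)-c\delta n^{1/3}+Lk_t .$$
By Lemma 5 and (15), on a typical event $B$,
$$m(\theta,B)\le\exp\{-c\delta n^{1/3}+L(1+n\delta^{2+\rho})\}\,m(\theta+\delta).$$
Since $n\delta^{2+\rho}=n^{-(1+\rho)\eta}\delta n^{1/3}$, the first term in the exponent dominates. The comparison principle shows that $\{|\theta|\le\delta\}$ is negligible. ∎

**Proof of Theorem 5.** We use the original $w_0$. For the first assertion, take the intervals in (11) with $t=n^{-1/(2+\rho)}$. Under every member of $\mathcal C_n$, each interval has probability at least $t^\rho/L$, and $\log w$ varies by at most $Lt$ over their union. So, with probability tending to one uniformly over $\mathcal C_n$, the statistic $\log\{\mathbb P_n(I_3)/\mathbb P_n(I_1)\}$ is within $Lt$ of
$$\log\Big\{\int_{I_3}e^{\theta x}dF\Big/\int_{I_1}e^{\theta x}dF\Big\}.$$
The derivative of this expression in $\theta$ is at least $|I_2|\ge1/L$. Inverting it gives the estimator.

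For the second assertion, let $\delta=3n^{-1/(2+\rho)-\eta}$ and $g(x)=\int_{x^*}^x(\delta-h_0)_+$. The function $w_0(x)e^{g(x)-\delta x}$ is nondecreasing and eventually constant. Normalize it to a weight function $w_1$. Then $(\delta,w_1)\in\mathcal C_n$, and its recorded draws have density proportional to $p_0e^g$.

We have $|g(x)|\le\delta|x-x^*|$ and $P_0(g\ne0)\le L\delta^\rho$. By Hölder's inequality,
$$\int(e^{g/2}-1)^2dP_0\le L\delta^{2+\rho}=o(1/n).$$
The total variation distance between the laws of the sample under $(0,w_0)$ and $(\delta,w_1)$ therefore tends to zero. No estimator can be within $\delta/3$ of the parameter with probability tending to one under both. ∎

## Appendix

We use the Dvoretzky–Kiefer–Wolfowitz inequality in the form of Massart (1990): the Kolmogorov distance for a sample of size $m$ exceeds $u/\sqrt m$ with probability at most $2e^{-2u^2}$. Conditioning on the number of observations in an interval $I$, and using the moments of the binomial law, we obtain for each $p\ge1$
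$$\Big\|\sup_{I'\subset I}|\nu(I')|\Big\|_p\le C_p\big[1+\{nP_0(I)\}^{1/2}\big],\tag{22}$$
where $I'$ ranges over intervals.

**Proof of Lemma 1.** Bernstein's inequality and a union bound give (7) for intervals whose ends are $P_0$-quantiles of orders $j/n$. Any other interval lies between two of these whose expected counts differ by at most 2.

For (8), put $\lambda=(\log n)^{1/4}$. With probability at least $1-1/\lambda$, no half-line $[y,\infty)$ with expected count below $1/\lambda$ contains an observation. The remaining expected counts fall into $O(\log n)$ ranges $[T,2T]$ with $T\ge1/\lambda$. By (22), the probability that (8) fails in a given range is at most $C_p\lambda^{-p/2}$. Take $p=16$. ∎

**Proof of Lemma 7.** Let $\sigma=nP_0[z-\tau,z+\tau]$ and $T=\sigma+\Delta^{-2}$. If $u=nP_0[z,y)$, then $D_\theta(z,y)\ge\Delta(u-\sigma)_+/2$. Let $Y_i$ be the supremum of $|\nu[z,y)|$ over $u\le2^{i+1}T$. Then
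$$Z_\theta(z)\le Y_0+\sum_{i\ge1}(Y_i-\Delta2^iT/8)_+\le Y_0+\sum_{i\ge1}\frac{Y_i^4}{(\Delta2^iT/8)^3}.$$
By (22), $\|Y_0\|_4\le C\sqrt T$, and the $i$th summand has $L^4$-norm at most $C/(\Delta^32^iT)\le C2^{-i}/\Delta$. ∎

**Proof of Lemma 10.** First let $\tilde g$ be monotone on an interval, with $|\tilde g|\le L$. Write $\nu(\tilde g)$ as an integral, over $0<u\le L$, of $\nu$ evaluated at the intervals $\{\tilde g>u\}$ and $\{\tilde g<-u\}$. For $u\le1/n$ use $|\nu|\le n$. For larger $u$ use (7) and
$$C\sqrt{\sigma\log n}\le\epsilon(u\wedge1)\sigma+\frac{C'\log n}{\epsilon(u\wedge1)} .$$
For any fixed $\epsilon>0$, this yields
$$|\nu(\tilde g)|\le\epsilon n\int\min(\tilde g^2,|\tilde g|)\,dP_0+L .\tag{23}$$

In general, let $j=\lceil1+V+\{nP_0(I)V^2\}^{1/3}\rceil$. Cut $I$ at $O(j)$ points into open intervals of $P_0$-mass at most $P_0(I)/j$. Choose the cuts so that on each interval $g=\tilde g+e$, where $\tilde g$ is monotone and $e$ has supremum norm and variation at most $V/j$. The cut points contribute at most $Lj$. By (7), the terms $\nu(e)$ contribute at most $L[V+V\{nP_0(I)/j\}^{1/2}]\le Lj$.

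Finally, $\min(\tilde g^2,|\tilde g|)\le C\phi(g)+C(V/j)^2$ and $nP_0(I)(V/j)^2\le j$. Summing (23) over the intervals, with $\epsilon$ small, completes the proof. ∎
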